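# Surprise and the storage cost of episodic memory in a large-vocabulary model of LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory system that supplements prior knowledge should pay only for what that knowledge fails to predict. Stepanyants, Pan, Lee, and Sompolinsky recently introduced a model in which this principle can be tested. A rank-$R$ adapter on $N$ feature neurons stores an episode of $P$ tokens, from a vocabulary of size $M$, on top of frozen pretrained logits. Their replica analysis assumes unshared rival tokens and leaves general logits open. We analyze the model rigorously, to leading order at large vocabulary, keeping its free latent representations and its Gaussian readout independent of the logits. First, for bounded $P/N$ and $R\ll\log(M/N)$, we determine the maximal retrieval margin for arbitrary logits and episodes through a deterministic variational principle. Second, we prove that the storage threshold is $RN=\sum_\mu[\sqrt{2s_\mu}-\sqrt R]_+^2+o(PL)$, where $s_\mu$ is a target's surprise, capped at $L=\log(M/P)$. This law assumes a calibration condition, which episodes sampled from the pretrained model satisfy. It holds for randomly labeled competitors when $R\ll L$ or when $R$ and all $2s_\mu$ stay a fixed fraction below $2L$, and for arbitrary labels when $\log P\ll R=O(L)$. In these regimes, with mean surprise of order $L$, a small-rank adapter stores half a nat of surprise per parameter, and every solution near capacity uses a prediction-error code.

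## I. Introduction

Complementary learning systems divide memory between a slow store of general knowledge and a fast store of individual episodes [1]. It has been proposed that the fast store saves space by encoding only what the slow store cannot predict [2]. Shannon's theory suggests the price: the negative log-likelihood of the episode. A neural circuit is not an arbitrary decoder, however, and its synaptic cost need not follow this quantity.

Stepanyants et al. [3] made the question concrete using low-rank adaptation (LoRA) [4] of a large language model (LLM). Without pretrained logits, their replica calculation gives a capacity $P/N\approx R/(2\log(M/N))$. They also solved a pair model, in which each target has one wrongly favored rival, and found that representations strengthen with surprise. In an LLM, a target can have many rivals of different strengths, and these can be shared between positions. They left this case as an open problem.

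The closest rigorous results have no pretrained logits. Barnfield et al. [5] proved the sharp threshold of a full-rank winner-take-all memory, and Giorlandino et al. [6] treated ranks proportional to the dimension. The logarithmic capacity above parallels the face thresholds of Donoho and Tanner [7], and half a nat per synapse is familiar from Gardner's sparse perceptron [8]. Montanari and Zhou [9] bounded how far a low-dimensional projection of Gaussian data can depart from a Gaussian. Experiments have related LoRA memorization to rank and measured it in bits [10, 11].

We address three questions. What margin can an adapter attain on an arbitrary pretrained model? When does its storage cost reduce to the surprise of the episode? Is prediction-error coding merely available, or is it forced?

We answer the first question with a variational principle in which the random readout no longer appears (Sec. III). The main observation is that rescaling a latent representation never changes the order in which the pretrained model ranks the competitors. This leaves the optimizer few ways to exploit the readout. We then derive a closed-form storage law for calibrated episodes, under assumptions on either the competitor labels or the rank. Its proof also identifies the code used near capacity (Sec. IV). Sections V and VI give the consequences for efficiency and robustness. Proofs are in the appendices.

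## II. The model

We follow Ref. [3]. An episode is a sequence of *targets* $T(1),\dots,T(P)\in\{1,\dots,M\}$. Tokens that never occur in it are *distractors*. At position $\mu$, the pretrained model supplies logits $b_\mu^n$, and each *competitor* $n\ne T(\mu)$ has relative bias

$$\delta_\mu^n=b_\mu^{T(\mu)}-b_\mu^n .$$

A competitor with $\delta_\mu^n\le0$ is a *rival*. The target's *rank* $r_\mu$ is one plus its number of rivals.

The readout $A\in\mathbb R^{M\times N}$ has independent rows $a_n\sim\mathcal N(0,I_N)$ and is independent of the logits and the episode. The adapter consists of $U\in\mathbb R^{N\times R}$ and latents $x_\mu\in\mathbb R^R$. The latents are free, since the second LoRA factor can realize any of them when its $P$ inputs are linearly independent. With functional connections $h_n=U^\top a_n$, the episode is *stored* if

$$x_\mu\cdot(h_{T(\mu)}-h_n)+\delta_\mu^n>0\qquad\text{for all }\mu\text{ and }n\ne T(\mu).\tag{1}$$

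Write $x_\mu=\hat x_\mu/\lambda_\mu$ with $|\hat x_\mu|=1$, allowing $\lambda_\mu=0$ as a limit. The maximal margin $\kappa_A$ is the supremum of the $\kappa\ge0$ for which some adapter satisfies

$$\hat x_\mu\cdot(h_{T(\mu)}-h_n)+\lambda_\mu\delta_\mu^n\ge\kappa\quad(n\neq T(\mu)),\qquad \max_n|h_n|\le1.\tag{2}$$

We write $\alpha=P/N$, $\beta=M/N$, $[u]_+=\max(u,0)$, and $\|\cdot\|$ for the operator norm. "With high probability" (w.h.p.) means with probability tending to one. The vocabulary load may diverge arbitrarily slowly, so our limits include the large-$\beta$ regime of Ref. [3].

## III. Arbitrary pretrained biases

A *design* with margin $\kappa$ consists of a matrix $Y\in\mathbb R^{M\times R}$ with rows $|y_n|\le1$, unit vectors $\hat x_\mu$, and numbers $\lambda_\mu\ge0$, subject to three conditions:

$$g_\mu^n:=\hat x_\mu\cdot(y_{T(\mu)}-y_n)+\lambda_\mu\delta_\mu^n-\kappa\ge0\qquad(n\ne T(\mu)),\tag{3}$$

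$$2\|Y\|^2\log\beta\le N,\tag{4}$$

$$\sum_{n=1}^M\ \max_{\mu:\,T(\mu)\ne n}\exp\left(-\frac{(g_\mu^n)^2}{2\sigma_\mu^2}\right)\le N,\qquad\sigma_\mu^2=\frac{|Y\hat x_\mu|^2}{N}.\tag{5}$$

An empty maximum, or a term with $\sigma_\mu=0$, counts as zero. Let $\kappa_*\ge0$ be the supremum of the margins of all designs. It does not depend on $A$.

**Theorem 1.** *Let $N\to\infty$ and $\beta\to\infty$, with $P=O(N)$ and $R=o(\log\beta)$. For any sequence of episodes and logits with at least one rival, $\kappa_A-\kappa_*\to0$ in probability.*

If there are no rivals, no adapter is needed. The theorem allows repeated targets, any number of rivals, any pattern of sharing, and targets that are rivals of one another.

The matrix $Y$ is the intended memory trace. Writing it into $U$ produces Gaussian crosstalk with covariance $Y^\top Y/N$. Equation (4) keeps this crosstalk within the norm bound. Equation (5) limits the number of tokens that it pushes across a decision boundary. The maximum over $\mu$ expresses the effect of sharing: a token that threatens many positions has to be repaired only once.

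The proof attains $\kappa_*$ with latents chosen before $A$ is seen, and for fixed latents the problem is convex. Thus, for every pretrained model in this regime, the nonconvex adaptation of latents to the readout gains only $o(1)$ in margin.

The pattern of sharing does matter. If two targets are rivals of each other, adding their constraints (2) gives $|\hat x_\mu-\hat x_\nu|\ge\kappa$. The general problem therefore contains a packing problem on the sphere. We next consider regimes in which the cost separates over tokens.

## IV. The surprise law

Throughout this section,

$$P\to\infty,\qquad L=\log(M/P)\to\infty,\qquad L=P^{o(1)},\qquad 2\le R=O(L).\tag{6}$$

Fix inverse temperatures $m_\mu\ge0$, with $m_\mu=1$ giving the pretrained model itself. Let $p_\mu(n)\propto e^{m_\mu b_\mu^n}$ and define the capped surprise

$$s_\mu=\min\{-\log p_\mu(T(\mu)),\,L\}.$$

Let $\mathcal I$ contain one most surprising occurrence of each target token. The *cost* of the episode is

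$$\mathcal C=\sum_{\mu\in\mathcal I}\left[\sqrt{2s_\mu}-\sqrt R\right]_+^2.\tag{7}$$

We call an episode *calibrated* if its surprising targets have correspondingly many rivals:

$$\sum_\mu[s_\mu-\log r_\mu]_+=o(PL).\tag{8}$$

This holds w.h.p. whenever the targets are sampled from the distributions $p_\mu$, whatever these are. With suitable $m_\mu$, it also holds for every episode if the sorted logits are concave in log-rank, as in Zipf's law (Appendix E).

We say that the labels are *generic* if the targets are distinct and the competitor logits at each position are assigned to the competitors by a uniformly random permutation, independently across positions. The logit values remain arbitrary.

**Theorem 2.** *Assume (6) and one of the following:*

- *(a) The labels are generic and $R=o(L)$.*
- *(b) The labels are generic, and $R$ and all $2s_\mu$ are at most $(2-c)L$ for a fixed $c>0$.*
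- *(c) The logits and the episode are arbitrary, and $R/\log P\to\infty$.*

*Fix $\epsilon>0$. If $RN\ge\mathcal C+\epsilon PL$, then w.h.p. the episode can be stored. If the episode is calibrated and $RN\le\mathcal C-\epsilon PL$, then w.h.p. it cannot.*

Case (c) requires a vocabulary superpolynomial in $P$. In exchange, it covers samples from any autoregressive model.

For a calibrated episode in case (a) whose mean surprise $\bar s$ is of order $L$, the threshold becomes

$$RN\sim2\sum_\mu s_\mu,\qquad\text{that is,}\qquad\alpha\sim\frac{R}{2\bar s}.\tag{9}$$

For zero logits, $s_\mu=L\sim\log\beta$. This proves the large-vocabulary LoRA-only capacity of Ref. [3] without assuming a spherical solution. With pretrained logits, the capped perplexity $e^{\bar s}$ takes the place of the vocabulary load.

Capacity ceases to be linear in $R$ once $R$ is comparable to the surprise. A random connection already has length about $\sqrt R$, and the latent can point along it. Targets with surprise below $R/2$ therefore cost no feature neurons at leading order.

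*Prediction-error coding.* Equation (1) is invariant under linear changes of latent coordinates, so connection norms are meaningful only after a normalization. When $R\le N$, every solution can be written with $U^\top U=I_R$.

**Theorem 3.** *Consider a calibrated episode in any case of Theorem 2, with $RN$ of order $PL$. Put $w_\mu=[1-\sqrt{R/(2s_\mu)}]_+$. Then w.h.p. every solution of (1) with $U^\top U=I_R$ satisfies*

$$\sum_{\mu\in\mathcal I}w_\mu\left|\,|h_{T(\mu)}|^2-2s_\mu\right|\le RN-\mathcal C+o(PL).\tag{10}$$

The spare capacity thus bounds the departure from the code $|h_{T(\mu)}|^2=2s_\mu$. No learning rule, regularizer, or margin maximization is assumed.

## V. Efficiency

As in Ref. [3], count $R(N+P)$ trainable parameters, corresponding to $P$ input neurons. Consider calibrated episodes covered by Theorem 2, with distinct targets and $\bar s$ of order $L$. At threshold,

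$$R(N+P)\sim\sum_\mu\left(\left[\sqrt{2s_\mu}-\sqrt R\right]_+^2+R\right).\tag{11}$$

For $R=o(L)$, this is asymptotic to $2\sum_\mu s_\mu$, so each parameter holds half a nat of surprise. In general, each summand is at least $s_\mu$, with equality at $R=s_\mu/2$. The efficiency is therefore at most one nat per parameter. In cases (b) and (c), episodes of constant surprise $s$ attain this bound at $R\sim s/2$ and $N\sim P$.

## VI. The cost of a margin

**Corollary 4.** *Consider a calibrated episode in case (a). Fix $\kappa,c>0$, and suppose that $c\le\sqrt{s_\mu/L}\le1-\kappa-c$ for all $\mu$. In the sense of Theorem 2, the threshold for $\kappa_A\ge\kappa$ is*

$$RN=2\sum_\mu\left(\sqrt{s_\mu}+\kappa\sqrt L\right)^2+o(PL).\tag{12}$$

This is an explicit margin–capacity curve. At a fixed adapter size, lowering the surprises raises the margin, in line with the trend measured across stories in Ref. [3].

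## VII. Discussion

In the regimes of Theorem 2, the proposal that episodic memory pays for prediction errors has a precise form. The price is a known function of the surprise, and any adapter close to that price must encode the surprise in its connection strengths. The construction that attains it uses only linear algebra and linear programming.

These are leading-order results, and their corrections may be substantial at the modest surprises of natural text. They do not determine the capacity at finite $\beta$, where Ref. [3] finds replica symmetry breaking. They also retain that work's independent Gaussian readout and free latents. For arbitrary sharing at small rank, we obtain a variational principle for the margin but no closed form.

## Appendix A: Gaussian estimates

Constants $c,C>0$ may change from line to line. We use standard Gaussian comparison and concentration inequalities [12], including the following two.

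For a $k\times N$ standard Gaussian matrix, each of the singular-value bounds

$$s_{\max}\le\sqrt N+\sqrt k+t,\qquad s_{\min}\ge\sqrt N-\sqrt k-t\quad(k\le N)\tag{A1}$$

fails with probability at most $e^{-t^2/2}$. The condition $k\le N$ is needed only for the second. If $h\sim\mathcal N(0,Q)$ with $Q\preceq\sigma^2I_R$, then

$$\Pr\{|h|>\sigma(\sqrt R+t)\}\le e^{-t^2/2}.\tag{A2}$$

We write $A_S$ for the rows of $A$ indexed by $S$, and $A_T$ for the rows of the distinct targets.

Our constructions satisfy most constraints first and then repair the rest, a strategy also used in Ref. [5]. The repair uses the following lemma.

**Lemma A1.** *Let $N\le M$ and $N\to\infty$. W.h.p., for every $D\in\mathbb R^{M\times R}$ there is a $U'$ such that every row of $AU'-D$ has norm at most $C\|D\|_F\sqrt{\log(eM/N)/N}$.*

*Proof.* The Gaussian form of the Kashin–Garnaev–Gluskin theorem [13] states that, with probability at least $1-2e^{-cN}$, all $y\in\ker A^\top$ satisfy $|y|\le C\|y\|_1\sqrt{\log(eM/N)/N}$. By duality,

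$$\min_u\|Au-d\|_\infty=\max\{y\cdot d:\ A^\top y=0,\ \|y\|_1\le1\}.$$

Apply this to each column of $D$ and sum the squares. ∎

The next lemma extends the net argument for Gluskin's inradius bound on Gaussian polytopes [14]. Let $\bar\Phi$ be the standard Gaussian tail.

**Lemma A2.** *Let $R\le N\le M$ and $N\to\infty$. Let $\mathcal F$ be a finite family independent of $A$. Each member is a list of at most $J$ disjoint token sets $B_j$ with levels $\ell_j$, and satisfies*

$$E:=\sum_j|B_j|\bar\Phi(\ell_j+1)\ge C_0\left[\log|\mathcal F|+(N+J)R\log(eRM/N)\right],$$

*where $C_0$ is a large absolute constant. Then w.h.p., for every member, every $U$ with $U^\top U=I_R$, and all unit vectors $v_j$, some $j$ and $n\in B_j$ satisfy $v_j\cdot U^\top a_n>\ell_j$.*

*Proof.* Put $\epsilon_0=\sqrt{N/(36RM)}$. Approximate $U$ in operator norm, and each $v_j$, by points $U'$ and $v_j'$ of $\epsilon_0$-nets. There are at most $(3/\epsilon_0)^{(N+J)R}$ choices.

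W.h.p. $\|A\|\le3\sqrt M$. The vector of errors $v_j\cdot U^\top a_n-v_j'\cdot U'^\top a_n$, over all $j$ and $n\in B_j$, then has norm at most $2\epsilon_0\sqrt R\,\|A\|\le\sqrt N$. So at most $N$ errors exceed one in absolute value.

For a fixed member and net point, the events $v_j'\cdot U'^\top a_n>\ell_j+1$ are independent, with expected count $E$. By Chernoff's bound, more than $E/2\ge N$ of them occur, except with probability $e^{-E/8}$. A union bound finishes the proof. ∎

To check the hypothesis, we use $\bar\Phi(\ell+1)\ge\frac13e^{-(\ell+2)^2/2}$. It gives

$$e^{(\ell+\gamma)^2/2}\,\bar\Phi(\ell+1)\ge e^{\gamma^2/2}/23\qquad(\ell\ge0,\ \gamma\ge2).\tag{A3}$$

The last two lemmas are forms of standard facts about sample covariance matrices [15]. For independent $a_1,\dots,a_k\sim\mathcal N(0,I_N)$ and numbers $\rho_\mu\ge1$, set

$$w_\mu=1-1/\rho_\mu,\qquad W=\sum_\mu w_\mu a_\mu a_\mu^\top,\qquad z=N+\sum_\mu(\rho_\mu-1).$$

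**Lemma A3.** $\Pr\{\|W\|^{1/2}>\sqrt z+t\}\le e^{-t^2/2}$.

*Proof.* Drop the zero weights. Then

$$\|W\|=\max_{|u|=1,\ v}\Big[2\sum_\mu v_\mu\,a_\mu\cdot u-\sum_\mu v_\mu^2/w_\mu\Big].$$

Compare the process $\sum_\mu v_\mu a_\mu\cdot u$ with $v\cdot g+|v|\,u\cdot g'$, where $g,g'$ are independent standard Gaussian vectors. The increment variance of the latter exceeds that of the former by

$$(|v|-|v'|)^2+2(|v||v'|-v\cdot v')(1-u\cdot u')\ge0.$$

The Sudakov–Fernique inequality and $2|v||g'|\le|v|^2+|g'|^2$ give

$$\mathbb E\|W\|\le N+\mathbb E\max_v\Big[2v\cdot g-\sum_\mu v_\mu^2(1/w_\mu-1)\Big]=N+\sum_\mu\frac{w_\mu}{1-w_\mu}=z.$$

Since $\|W\|^{1/2}$ is 1-Lipschitz in the $a_\mu$, Gaussian concentration applies. ∎

**Lemma A4.** *Suppose that $k=O(N)$, $\max_\mu\rho_\mu=O(1)$, and $\sum_\mu(\rho_\mu-1)^2\le(1-c)N$. Then w.h.p. all eigenvalues of $G=(z-W)^{-1}$ are positive and of order $1/N$, and uniformly in $\mu,\nu$,*

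$$\frac{a_\mu^\top G^2a_\nu}{\operatorname{tr}G^2}=\rho_\mu^2\,\mathbf 1_{\mu=\nu}+o(1).$$

*Proof.* The function

$$\zeta(\chi)=\frac N\chi+\sum_\mu\frac{w_\mu}{1-\chi w_\mu},\qquad0<\chi<1/\max_\mu w_\mu,$$

is convex. It has $\zeta(1)=z$, $\zeta'(1)=-N+\sum_\mu(\rho_\mu-1)^2\le-cN$, and $\zeta''=O(N)$ near 1. Hence $\zeta'\le-cN/2$ on $(0,\chi_1]$ for some fixed $\chi_1>1$. Lemma A3 with weights $\chi_1w_\mu$ gives $\|W\|\le\zeta(\chi_1)+o(N)\le z-c'N$ w.h.p. This proves the eigenvalue claim for $G$, and also for each resolvent $G_\mu$ with term $\mu$ omitted from $W$.

Let $\chi=\operatorname{tr}G$. Since $a_\mu$ is independent of $G_\mu$ and the other rows, concentration of Gaussian linear and quadratic forms and eigenvalue interlacing give, uniformly for $\nu\ne\mu$,

$$a_\mu^\top G_\mu a_\mu=\chi+o(1),\qquad a_\mu^\top G_\mu^2a_\mu=\operatorname{tr}G^2+o(1/N),$$

$$a_\mu^\top G_\mu a_\nu=o(1),\qquad a_\mu^\top G_\mu^2a_\nu=o(1/N).$$

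The Sherman–Morrison formula gives $Ga_\mu=f_\mu G_\mu a_\mu$ and $G=G_\mu+w_\mu f_\mu G_\mu a_\mu a_\mu^\top G_\mu$, where

$$f_\mu=(1-w_\mu a_\mu^\top G_\mu a_\mu)^{-1}=1+w_\mu a_\mu^\top Ga_\mu\in[1,C].$$

Thus $\chi$ lies in the domain of $\zeta$, and $f_\mu=(1-w_\mu\chi)^{-1}+o(1)$. These identities prove the lemma with $f_\mu$ in place of $\rho_\mu$. It remains to show that $\chi\to1$.

The trace of $(z-W)G=I$ gives $\zeta(\chi)=z+o(N)$. The trace of $(z-W)G^2=G$ gives

$$z-\sum_\mu w_\mu f_\mu^2=\chi/\operatorname{tr}G^2+o(N)\ge c''N.$$

The left side equals $-\chi\zeta'(\chi)+o(N)$, so $\zeta'(\chi)<0$. By convexity, $\zeta$ decreases on $(0,\max(\chi,\chi_1)]$, with slope at most $-cN/2$ up to $\chi_1$. Therefore $\zeta(\chi)=\zeta(1)+o(N)$ forces $\chi\to1$. ∎

## Appendix B: The variational principle

We prove Theorem 1. Put $\Lambda=\log\beta$ and fix $0<\epsilon\le1/4$. Partition the unit sphere of $\mathbb R^R$ into at most $(C/\epsilon)^R=e^{o(\Lambda)}$ *cells* of diameter at most $\epsilon$.

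### 1. From a design to an adapter

Take a design with margin $\kappa$, and let $S=\{n:|y_n|>\epsilon\}$. By (4), $|S|\le RN/(2\epsilon^2\Lambda)=o(N)$. Define

$$U_0=(1-\epsilon)A_S^\top(A_SA_S^\top)^{-1}Y_S,\qquad h_n^0=U_0^\top a_n .$$

Then $h_n^0=(1-\epsilon)y_n$ on $S$. By (A1), w.h.p.

$$U_0^\top U_0\preceq Y^\top Y/N\preceq I_R/(2\Lambda).$$

Condition on such an $A_S$. For $n\notin S$, the vector $h_n^0$ is centered Gaussian with covariance $U_0^\top U_0$. Call $n\notin S$ *bad* if any of the following holds:

1. $|h_n^0|>1+2\epsilon$.
2. $n$ is a target and $|h_n^0|>2\epsilon$.
3. $\hat x_\mu\cdot h_n^0>g_\mu^n+4\epsilon$ for some $\mu$ with $T(\mu)\ne n$.

By (A2), the expected number of tokens of the first two kinds is $O(Ne^{-\epsilon^2\Lambda})$.

Suppose that the third condition holds and the first fails. Among the positions in the offending cell at which $n$ competes, let $\mu$ minimize $g_\mu^n$. Then $\hat x_\mu\cdot h_n^0>g_\mu^n+\epsilon$. For a given cell, this has probability at most

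$$\exp\left(-(g_\mu^n)^2/2\sigma_\mu^2\right)e^{-\epsilon^2\Lambda}.$$

Summing over cells and using (5), the expected number of bad tokens is $O(Ne^{-\epsilon^2\Lambda/2})$. Also $\mathbb E\,|h_n^0|^2\mathbf 1\{|h_n^0|>3\}\le Ce^{-4\Lambda}$ by (A2). Hence, w.h.p.,

$$\sum_{n\text{ bad}}|h_n^0|^2=o(N/\Lambda).$$

Let $h_n^1=0$ for bad $n$ and $h_n^1=h_n^0$ otherwise. Then

$$|h_{T(\mu)}^1-y_{T(\mu)}|\le3\epsilon,\qquad\hat x_\mu\cdot(h_n^1-y_n)\le g_\mu^n+5\epsilon\quad(n\ne T(\mu)).$$

By Lemma A1, some $U=U_0+U'$ has $|h_n-h_n^1|\le\epsilon$ for all $n$. Its margin is at least $\kappa-10\epsilon$, and its connections have norm at most $1+3\epsilon$. Rescaling $U$ and the $\lambda_\mu$ gives $\kappa_A\ge(\kappa-10\epsilon)/(1+3\epsilon)$ w.h.p.

### 2. Counting the sets that the latents can select

For each position, list its competitors by increasing $\delta_\mu^n$, breaking ties in a fixed way. Add the $P$ one-element lists $(T(\mu))$. A *prefix union* is a union of initial segments of these $2P$ lists.

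There are at most $\binom{2P+k}{k}$ prefix unions of size at most $k$. To see this, scan the lists in order. Each list contributes its first few tokens that have not yet appeared. The numbers of new tokens determine the union, and they sum to at most $k$.

Apply (A1) with $t^2=2\log\binom{2P+k}{k}+2k+2\sqrt N$ and take a union bound. W.h.p., all prefix unions $S$ satisfy

$$\|A_S\|^2\le C(N+|S|),\qquad\text{and}\qquad\|A_S\|\le(1+o(1))\sqrt N\ \text{ if }|S|\le k_0,\tag{B1}$$

where $k_0=o(N)$ is any given sequence.

The total number of prefix unions is $e^{O(N\Lambda)}$. Apply Lemma A2 with $R=J=1$ to those $B$ for which the level $\sqrt{2\log(|B|/N)}-\epsilon\sqrt\Lambda$ is defined and nonnegative. Its hypothesis follows from (A3). Thus w.h.p., for all prefix unions $B$, all $u\ne0$, and all $\theta\ge0$,

$$\max_{n\in B}a_n\cdot u\le\theta\quad\Longrightarrow\quad|B|\le N\exp\left[\tfrac12\big(\theta/|u|+\epsilon\sqrt\Lambda\big)^2\right].\tag{B2}$$

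### 3. From an adapter to a design

Assume (B1) and (B2), and take any solution of (2) with $\kappa\ge10\epsilon$. Applying (B2) to the whole vocabulary, with $\theta=1$ and $u=Uv$ for unit $v$, gives

$$\|U\|\le\frac1{(1-\epsilon)\sqrt{2\Lambda}}\le\Lambda^{-1/2}.\tag{B3}$$

Define $\theta_\mu^n=\hat x_\mu\cdot h_{T(\mu)}+\lambda_\mu\delta_\mu^n-\kappa$. This threshold bounds $\hat x_\mu\cdot h_n$ from above and is nondecreasing along the list of $\mu$.

Let $S$ contain the tokens with $\theta_\mu^n<-\epsilon$ for some $\mu$, together with the targets having $|h_n|>\epsilon$. It is a prefix union, and all its members have $|h_n|>\epsilon$. Hence

$$\epsilon^2|S|\le R\|A_S\|^2\|U\|^2\le CR(N+|S|)/\Lambda .$$

So $|S|=O(RN/\epsilon^2\Lambda)=o(N)$, and (B1) gives $\|A_S\|\le\sqrt N/(1-\epsilon)$.

Put $q=(1-\epsilon)^2$. We claim that $y_n=qh_n\mathbf 1_{n\in S}$, with the same directions and with $q\lambda_\mu$ in place of $\lambda_\mu$, is a design with margin $q(\kappa-10\epsilon)$. Equation (4) follows from (B3). The gaps satisfy

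$$g_\mu^n/q\ge\theta_\mu^n-\hat x_\mu\cdot h_n\mathbf 1_{n\in S}+9\epsilon .$$

This proves (3), and shows that $g_\mu^n/q\ge[\theta_\mu^n]_++8\epsilon$ for $n\notin S$.

It remains to check (5), to which $S$ contributes $o(N)$. Define the *level* of a pair $(\mu,n)$ as the least integer $j\ge0$ with $j\epsilon\ge\min(\theta_\mu^n,1)$. Then $\hat x_\mu\cdot h_n\le j\epsilon$. For $n\notin S$, we also have $(1-\epsilon)g_\mu^n/q\ge(j+4)\epsilon$.

Fix a level $j$ and a cell containing some latent direction. Let $v$ maximize $|U\hat x_\mu|$ among the latent directions in that cell, and put $u=Uv$. All positions in the cell have $\sigma_\mu\le q|u|/(1-\epsilon)$, so we may assume $u\ne0$. For $n\notin S$, each term of (5) from this cell and level is at most

$$\exp\left[-(j+4)^2\epsilon^2/2|u|^2\right].$$

The tokens of level at most $j$ for some position in the cell form a prefix union. On it, $a_n\cdot u\le(j+1)\epsilon$. By (B2) and (B3), its size is at most

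$$N\exp\left[(j+2)^2\epsilon^2/2|u|^2\right].$$

The product of these two bounds is at most $Ne^{-6\epsilon^2\Lambda}$. There are $e^{o(\Lambda)}$ choices of cell and level, so (5) holds.

Thus $\kappa_*\ge(1-\epsilon)^2(\kappa_A-10\epsilon)$ w.h.p. Both margins lie in $[0,2]$ because a rival exists. Letting $\epsilon\to0$ proves Theorem 1. ∎

## Appendix C: The lower bound on the storage cost

We prove Theorem 3. It implies the impossibility part of Theorem 2. Indeed, adding feature neurons preserves storability, so we may increase $N$ to $\lfloor(\mathcal C-\epsilon PL/2)/R\rfloor$, where the right side of (10) is negative.

The normalization loses nothing. Here $N\ge cP\gg R$, so any $U$ can be written as $\tilde UK$ with $\tilde U^\top\tilde U=I_R$, and $K$ can be absorbed into the latents.

### 1. Disjoint rivals

We first find disjoint sets $B_\mu$, independent of $A$, such that $B_\mu$ consists of rivals at position $\mu$ and

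$$\sum_\mu\big[s_\mu-\log(1+|B_\mu|)\big]_+=o(PL).\tag{C1}$$

In case (c), visit the positions by increasing $r_\mu$ and give each $\lfloor(r_\mu-1)/P\rfloor$ unused rivals. This is possible because at most $(P-1)(r_\mu-1)/P$ tokens were used earlier. Since $1+|B_\mu|\ge r_\mu/P$ and $\log P=o(L)$, calibration gives (C1).

For generic labels, select the top $\min\{r_\mu-1,\lfloor M/(PL)\rfloor\}$ competitor slots at each position, breaking ties before the labels are assigned. Discard every token that is selected more than once. Each selected token is discarded with probability at most $2/L$. By Markov's inequality, w.h.p. only $o(P)$ positions lose more than half of their selection. The others have

$$\log(1+|B_\mu|)\ge\min(\log r_\mu,\ L-\log L)-\log2,$$

which gives (C1) because $s_\mu\le L$.

### 2. Targets must outrun their rivals

Fix $\eta>0$. For nonempty $B_\mu$, put $\ell_\mu=\sqrt{2\log|B_\mu|}-\eta\sqrt L$. Apply Lemma A2 to the family of all collections of at least $\eta P$ positions with $\ell_\mu\ge0$. By (A3), $E\ge\eta Pe^{\eta^2L/2}/23$, whereas the lemma requires only $E\ge CPL^2$.

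At a position with a rival, (1) forces $x_\mu\ne0$ and

$$|h_{T(\mu)}|>\max_{n\in B_\mu}\hat x_\mu\cdot h_n .$$

Consequently, w.h.p. every solution has fewer than $\eta P$ positions with $|h_{T(\mu)}|<\ell_\mu$. Using (C1) and $s_\mu\le L$, and then letting $\eta\to0$, we obtain uniformly over solutions

$$\sum_\mu\big[2s_\mu-|h_{T(\mu)}|^2\big]_+=o(PL).\tag{C2}$$

### 3. The available length

Apply Lemma A3 to the distinct target rows, with $\rho_\mu=\max\{1,\sqrt{2s_\mu/R}\}$ for $\mu\in\mathcal I$. Its weights are those of Theorem 3, and $z$ is of order $PL/R$. Hence w.h.p.

$$\sum_{\mathcal I}w_\mu|h_{T(\mu)}|^2\le R\|W\|\le RN+R\sum_{\mathcal I}(\rho_\mu-1)+o(PL).$$

We have $\sum_{\mathcal I}2s_\mu w_\mu=R\sum_{\mathcal I}\rho_\mu(\rho_\mu-1)$ and $\mathcal C=R\sum_{\mathcal I}(\rho_\mu-1)^2$. Subtracting gives

$$\sum_{\mathcal I}w_\mu\big(|h_{T(\mu)}|^2-2s_\mu\big)\le RN-\mathcal C+o(PL).$$

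By (C2), the negative terms total $o(PL)$ in absolute value. This proves (10). ∎

## Appendix D: Attaining the storage cost

We prove the storage part of Theorem 2. By discarding feature neurons, assume that $RN$ is of order $PL$. By passing to subsequences, assume that either $R=o(L)$ or $R$ is of order $L$. Case (b) with $R=o(L)$ is treated as case (a). Fix a sufficiently small $\eta>0$ and put $\gamma=\eta\sqrt L$.

### 1. Radii and latent norms

We aim for $h_{T(\mu)}=t_\mu\hat x_\mu$, where

$$t_\mu=\max\{\sqrt{2s_\mu},\sqrt R\}+6\gamma\qquad(\mu\in\mathcal I).$$

Repeated targets inherit the radius and direction of their representative in $\mathcal I$.

In case (a), call a position *outer* if $t_\mu>\sqrt{2L}$. For these, reset $t_\mu=\sqrt{2L}+3\gamma$ and take $\lambda_\mu=0$. All other positions, in all three cases, are *inner*. In case (b), every $t_\mu\le\sqrt{2L}$ when $\eta$ is small.

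In case (c), replace $m_\mu$ by zero wherever the uncapped surprise exceeds $L$. That surprise then becomes $\log M=L+o(L)$, and $s_\mu$ is unchanged.

Write $s_\mu^n=-\log p_\mu(n)$ and $\tau_\mu=\sqrt{2s_\mu}+\gamma$. Every inner position has $s_\mu^{T(\mu)}\le\tau_\mu^2/2$. Choose $\lambda_\mu=m_\mu/\tau_\mu$. Since $m_\mu\delta_\mu^n=s_\mu^n-s_\mu^{T(\mu)}$,

$$\theta_\mu^n:=t_\mu+\lambda_\mu\delta_\mu^n\ge5\gamma+\frac{\tau_\mu}2+\frac{s_\mu^n}{\tau_\mu}\ge\sqrt{2s_\mu^n}+5\gamma.\tag{D1}$$

When the target is placed exactly, the storage constraint is $\hat x_\mu\cdot h_n<\theta_\mu^n$.

### 2. Competition between targets

For generic labels, draw an arrow $\mu\to\nu$ between distinct positions if $(2s_\mu^{T(\nu)})^{1/2}\le\sqrt{2L}-\gamma$. At most $e^{(1-\eta)L}$ tokens meet this condition at any position. Hence any $k$ specified arrows are all present with probability at most $q^k$, where $q=e^{(1-\eta)L}/(M-1)$ and $Pq\le2e^{-\eta L}$.

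The underlying simple graph has at most $\sum_{k\ge3}(2Pq)^k=o(1)$ cycles in expectation. W.h.p. it is a forest, which we color with signs so that neighbors differ. Each vertex is nonisolated with probability at most $4e^{-\eta L}$.

If $\mu$ is inner and $\nu\neq\mu$ is not its neighbor, (D1) gives $\theta_\mu^{T(\nu)}\ge\sqrt{2L}+4\gamma\ge t_\nu+\gamma$. That constraint then holds with gap $\gamma$ for any directions.

In case (c), use the complete graph on $\mathcal I$. In every case, it remains to arrange

$$t_\nu\,\hat x_\mu\cdot\hat x_\nu\le\gamma\qquad\text{for all neighbors }\mu,\nu.\tag{D2}$$

### 3. Placing the targets

We construct the directions and a matrix $U_0$ with $\|U_0\|\le1$, both independent of the distractor rows. Write $h_n^0=U_0^\top a_n$.

*Small rank, $R=o(L)$.* In case (a), take $\hat x_\mu$ along an independent uniformly random coordinate axis, with the sign of its color. In case (c), take independent uniform directions. Their pairwise inner products are w.h.p. all $O(\sqrt{\log P/R})=o(1)$. Either choice gives (D2).

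Let $Y$ have rows $t_\mu\hat x_\mu$ for $\mu\in\mathcal I$. Then

$$\mathbb E\,Y^\top Y=\frac{\sum_{\mathcal I}t_\mu^2}{R}I_R,\qquad\mathbb E\|Y^\top Y-\mathbb E\,Y^\top Y\|_F^2\le\sum_{\mathcal I}t_\mu^4=O(PL^2)=o(N^2).$$

Since $\sum_{\mathcal I}t_\mu^2\le\mathcal C+C\eta PL$, w.h.p. $\|Y\|^2\le(1-c)N$. In case (a), perturb the directions slightly to make them distinct, using $R\ge2$. This preserves (D2) and, after decreasing $c$, the bound on $\|Y\|$.

Now $P=o(N)$. By (A1), the matrix $U_0=A_T^\top(A_TA_T^\top)^{-1}Y$ has norm at most one w.h.p. It places every target exactly.

*Large rank, $R$ of order $L$.* Now $N$ is of order $P$. Put $\rho_\mu=(1+\eta)t_\mu/\sqrt R$. These numbers are bounded, and

$$\sum_{\mathcal I}(\rho_\mu-1)^2\le\mathcal C/R+C\eta P\le(1-c)N.$$

Take $G$ from Lemma A4, applied to the target rows. With an independent standard Gaussian $Z\in\mathbb R^{N\times R}$, set

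$$U_0=\frac{GZ}{(1+\eta)\|G\|_F},\qquad\hat x_\mu=\frac{h_{T(\mu)}^0}{|h_{T(\mu)}^0|}.$$

Chevet's inequality gives $\mathbb E_Z\|GZ\|\le\|G\|_F+\sqrt R\,\|G\|$. Since $\|G\|/\|G\|_F=O(N^{-1/2})$ and $R=o(N)$, concentration gives $\|U_0\|\le1$ w.h.p.

Given $A_T$, the coordinates of $h_{T(\mu)}^0$ are independent Gaussians of variance $(1+o(1))t_\mu^2/R$. Their covariances between different targets are $o(1)$. Therefore

$$\big|\,|h_{T(\mu)}^0|-t_\mu\big|\le\gamma/4\tag{D3}$$

fails with probability at most $e^{-cL}$ for each $\mu$. The same bound holds for the failure of (D2) for each pair, by concentration of Gaussian inner products. In case (c), a union bound gives all of (D2) and (D3), because $\log P=o(L)$.

In case (b), *reset* each target that violates (D3) or is nonisolated. Replace its direction by $\pm e_1$ according to its color, and mark its connection to be moved to $t_\mu\hat x_\mu$. This ensures (D2). By the Cauchy–Schwarz inequality, the squared displacements have expected sum $O(PLe^{-cL})=o(P)$.

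### 4. Distractors and repair

Given the preceding choices, each distractor connection is centered Gaussian with covariance at most $I_R$. Call a distractor *bad* if

$$\hat x_\mu\cdot h_n^0>\sqrt{2s_\mu^n}+\gamma\quad\text{for some inner }\mu.$$

The expected number of these is at most

$$\sum_{\mu,n}p_\mu(n)\,e^{-\gamma^2/2}\le Pe^{-\gamma^2/2}.$$

This step explains the role of surprise: the normalization of the softmax pays for the union bound over the vocabulary.

In case (a), also call a distractor bad if $|h_n^0|>\sqrt{2L}+2\gamma$. By (A2), this adds at most $Pe^{-\gamma^2/2}$ tokens in expectation. In all cases,

$$\mathbb E\,|h_n^0|^2\mathbf 1\{|h_n^0|>\sqrt R+2\sqrt L\}\le CLe^{-2L}.$$

It follows that the squared norms of the bad connections sum to $o(P)$ w.h.p.

Let $D$ be the displacement that sends bad connections to zero and moves the reset targets, leaving all other rows unchanged. Then $\|D\|_F^2=o(P)$ and $N\ge cP$. Lemma A1 realizes $D$ with error $o(\sqrt L)$ in every row. In case (a), apply that lemma to the distractor rows restricted to $\ker A_T$. They form a standard Gaussian matrix of width $N-P\sim N$, and the targets then remain exactly in place.

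After the repair, each target is within $\gamma/3$ of $t_\mu\hat x_\mu$. Each distractor is within $\gamma/3$ of a point that is not bad. By (D1), (D2), and the bound for nonneighbors, every inner constraint holds with gap at least $\gamma/3$.

An outer target lies exactly on the sphere of radius $\sqrt{2L}+3\gamma$. All other connections lie in the corresponding closed ball and differ from it, so it wins strictly along its own direction. Finally, replacing each $\lambda_\mu=0$ by a small positive number preserves all strict inequalities. This gives (1). ∎

## Appendix E: Calibration and finite margins

### 1. Two sufficient conditions for calibration

Both use the bound $\sum_{j\ge1}j^{-1-1/L}\le1+L$.

Suppose that the target is sampled from $p_\mu$, conditionally on the past. Let $j\le r_\mu$ be its index in a fixed ordering by decreasing probability. For $u\ge0$, the event

$$-\log p_\mu(T(\mu))>u+(1+1/L)\log j$$

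has probability at most $(1+L)e^{-u}$. Off this event, $[s_\mu-\log r_\mu]_+\le u+1$, because $s_\mu\le L$. Each term of (8) therefore has mean at most $2+\log(1+L)$, and Markov's inequality gives calibration w.h.p.

Suppose instead that the $j$th largest logit $b_{(j)}$ is concave in $\log j$. If $r_\mu=M$, the term in (8) vanishes. Otherwise, concavity gives an $\omega>0$ such that $b_{(j)}\le b_\mu^{T(\mu)}-\omega\log(j/r_\mu)$ for all $j$. With $m_\mu=(1+1/L)/\omega$,

$$-\log p_\mu(T(\mu))\le(1+1/L)\log r_\mu+\log(1+L),$$

which again gives (8).

### 2. Proof of Corollary 4

For sufficiency, add $\kappa(\sqrt{2L}+3\gamma)$ to every radius in Appendix D. For small $\eta$, all radii remain below $\sqrt{2L}$, so all positions remain inner. Every threshold in (D1) rises by the added amount. The construction succeeds when $RN\ge\sum_\mu t_\mu^2+cPL$, and its connections have norm at most $\sqrt{2L}+3\gamma$. Dividing by this number gives margin $\kappa$.

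For necessity, we may assume that $RN$ is of order $PL$. Then $P=o(N)$ and $\log\beta\sim L$. By (B3), any solution of (2) has $\|U\|\le(1+o(1))/\sqrt{2L}$. Write $U=\tilde UK$ with $\tilde U^\top\tilde U=I_R$, and put $\tilde h_n=\tilde U^\top a_n$. For every rival $n$ at position $\mu$, the unit vector $v_\mu=K\hat x_\mu/|K\hat x_\mu|$ satisfies

$$v_\mu\cdot\tilde h_{T(\mu)}\ge v_\mu\cdot\tilde h_n+\kappa/\|U\|.$$

Since $s_\mu\ge c^2L$, Eq. (C1) and the application of Lemma A2 in Appendix C show that all but $o(P)$ positions have

$$|\tilde h_{T(\mu)}|\ge\sqrt{2s_\mu}+\kappa\sqrt{2L}-o(\sqrt L).$$

On the other hand, $\sum_\mu|\tilde h_{T(\mu)}|^2\le R\|A_T\|^2=(1+o(1))RN$. This proves (12). ∎
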